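# Scan, Snap and Sink: How Gradient Flow Creates an Attention Sink in a Single-Head 1-layer Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scan and snap picture of Tian et al., attention moves toward tokens that identify the next token and away from tokens shared across classes. Trained language models, however, attend heavily to the start token, which every sequence shares. We show that one model produces both behaviors once contexts have finite and varying length. We study population gradient flow on one softmax head, with a single query and no normalization layer, trained jointly with a linear decoder. The data are naive Bayes sequence classes. Apart from the start token, each token is either distinct to one class, or informative and common to all classes.

We prove that the loss converges to the Bayes risk from any initialization in two cases: (a) the decoder's learning rate is sufficiently larger than that of the attention layer, given the data and initialization; (b) the learning rates are arbitrary, there are no distinct tokens, and lengths are binomial with a generic parameter. In both cases, distinct tokens receive all the attention in the limit when they are present. When they are absent, the start token receives all of it, although the head still computes the exact posterior. The attention left on common tokens in these contexts decays as $t^{-1/4}$, and the excess loss decays as $t^{-1/2}$. The proportions among common tokens converge to those of the minimizer of an explicit strictly convex function, which depends only on the data.

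## 1 Introduction

Which tokens does self-attention learn to combine, and when does that choice stop changing? Tian, Wang, Chen and Du [1] studied these questions for a 1-layer Transformer with infinitely long inputs and a fast decoder. They found that attention *scans* toward distinct tokens and away from common ones. Under further approximations, it then *snaps* into a slowly changing pattern.

Soon afterwards, Xiao et al. [2] reported an apparently opposite effect. Language models place much of their attention on the first token, which says nothing about what comes next. Such *attention sinks* emerge during pre-training [3] and come with unusually small value vectors [4]. The usual explanation is that the head has nothing to do and needs somewhere to put its attention.

We prove that next token prediction on sequence-class data creates a sink for a different reason. The optimal logits are a *sum* of evidence over the context, whereas softmax attention computes an *average*. When lengths vary, the two can agree only if the softmax denominator is nearly constant. The start token must therefore dominate the denominator.

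We work with one head, one query and no normalization layer, under Assumption 1. Theorem 2 proves convergence to the Bayes risk from any initialization when the decoder is fast enough. For generic binomial lengths and no distinct tokens, it needs no condition on the learning rates. Three properties follow in either case.

- **Scan.** In a context containing distinct tokens, their total attention tends to one.
- **Sink.** In every other context, the attention on the start token tends to one. Its value vector converges, while those of the common tokens grow as $t^{1/4}$.
- **Snap.** Relative to the start token, a common token $l$ has weight $(\omega_l+o(1))(\eta_Yt)^{-1/4}$, where $\eta_Y$ is the decoder's learning rate. The vector $\omega$ is strictly positive and depends only on the data.

The main difficulty is that the loss is nonconvex and its infimum is not attained. A token with little attention receives little gradient, so training could ignore it forever. A common token could also take the attention that the start token needs. The proof excludes both outcomes.

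**Closest works on attention sinks.** Guo et al. [4] analyze sink formation in a reduced model in which only the attention logits and the value of the start token are trained. Ran-Milo [5] proves that sinks are necessary for a task whose output is zero unless a trigger appears, without analyzing training. Varre et al. [6] train values and logits jointly on a single fixed input. With logistic loss their attention becomes one-hot on a token selected by the initialization. Here all values and logits are trained on a distribution of contexts, the data determine the sink, and the limit is identified together with its constants.

## 2 Related Works

**Attention Sinks.** Sinks have been explained as a way to skip an update [7], to limit mixing [8], and to implement an attention switch [9]. Kobayashi et al. [10] observed that large attention can be offset by a small value. The idea that a start token lets averaging attention count appears in the constructions of Weiss et al. [11].

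**Training Dynamics of Attention.** Tarzanagh et al. [12] relate token selection to margin maximization. Vashisht and Ramaswamy [13] study the effect of relative learning rates on data with distinct and common tokens. Chen et al. [14] describe successive stages in the learning of attention.

**Techniques.** Our fast-decoder argument follows the two-timescale method, as used by Marion and Berthier [15]. Eqn. 4 is an analogue of the balance laws for homogeneous networks [16]. Eqn. 5 is in the spirit of the weak quasi-convexity of rational models found by Hardt et al. [17]. We also use a Bochnak–Łojasiewicz type inequality, proved by the standard curve selection argument.

## 3 Problem Setting

**Notation.** There are contextual tokens $1,\dots,M$, a start token $0$, and $K\ge2$ possible next tokens. A context is described by its counts $c=(c_0,\dots,c_M)$, with $c_0=1$. We write $[l,j]$ for the context consisting of the start token and $j$ copies of $l$. The Euclidean norm is $|\cdot|$.

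**1-Layer Transformer Architecture.** As in [1], we train the attention logits $Z$ and decoder logits $Y$ directly, without positional encoding. There is one query, so $Z$ is a vector $z=(z_0,\dots,z_M)$. The rows $y_l\in\mathbb R^K$ of $Y$ are the value vectors. The attention weights, output logits and prediction are
$$b_l=\frac{c_le^{z_l}}{\sum_{l'}c_{l'}e^{z_{l'}}},\qquad u=\sum_l b_ly_l,\qquad \alpha=\operatorname{softmax}(u).\tag{1}$$
We omit the $\ell_2$ normalization that [1] places after attention. Adding a constant vector to any $y_l$ changes neither the prediction nor the gradients. We therefore take each $y_l$ in the space $\mathcal H$ of vectors with zero sum.

**Objective.** Let $q=q(c)$ be the true conditional distribution of the next token. The cross-entropy minus the Bayes risk is $L=\mathbb E\,\mathrm{KL}(q\|\alpha)$. For $\eta_Y,\eta_Z>0$ we study
$$\dot Y=-\eta_Y\nabla_YL,\qquad \dot z=-\eta_Z\nabla_zL.\tag{2}$$

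### 3.1 Reparameterization

For the analysis, set $w_l=e^{z_l-z_0}$ and $v_l=w_ly_l$. Then $b_l=b_0c_lw_l$ and $u=\sum_lc_lv_l/\sum_lc_lw_l$. Define
$$r=\alpha-q,\qquad g_l=\mathbb E[b_0c_lr],\qquad h_l=-\mathbb E[b_l\langle r,u\rangle].$$
In the coordinates $(v,w)$ we have $g_l=\nabla_{v_l}L$, and $h_l=w_l\partial_{w_l}L$ for $l\ge1$.

**Lemma 1 (Dynamics of 1-layer Transformer).** For every $l$,
$$\nabla_{y_l}L=w_lg_l,\qquad \partial_{z_l}L=\mathbb E[b_l\langle r,y_l-u\rangle]=\langle g_l,v_l\rangle+h_l.\tag{3}$$
Along the flow, $\sum_lz_l$ is constant and
$$\frac{d}{dt}\left(\frac{|y_l|^2}{2\eta_Y}-\frac{z_l}{\eta_Z}\right)=h_l.\tag{4}$$
For any vectors $\phi_0,\dots,\phi_M$,
$$\mathbb E\Big[b_0\Big\langle r,u-\sum_lc_l\phi_l\Big\rangle\Big]=-\partial_{z_0}L+\langle g_0,y_0\rangle-\sum_l\langle g_l,\phi_l\rangle.\tag{5}$$

The proof is in Appendix A.

### 3.2 Data Generation

**Sequence Class.** Draw the next token $n$ with probability $\mathbb P(n)$, and independently draw a length $\tau\in\{0,\dots,T\}$. The context consists of the start token and $\tau$ independent samples from $\mathbb P(\cdot|n)$. A uniform $\tau$ corresponds to averaging the loss over all prefixes of a sequence.

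**Distinct and common tokens.** A token $l\ge1$ is *distinct* if $\mathbb P(l|n)>0$ for exactly one class $n=n(l)$. We call it *common* if $\mathbb P(l|n)>0$ for every $n$. Denote these two sets by $\mathcal D$ and $\mathcal C$, and put $\mathcal C_0=\mathcal C\cup\{0\}$.

### 3.3 Assumptions

**Assumption 1.** (a) $T\ge2$, and all classes and all lengths $0,\dots,T$ have positive probability. (b) Every token $l\ge1$ is distinct or common, and $\mathcal C\ne\emptyset$. (c) For $l\in\mathcal C$, $\mathbb P(l|n)$ is not constant in $n$.

This assumption is in force throughout. It imposes no symmetry and no bound on the overlap between classes.

A context is *decided* if it contains a distinct token $l$, in which case $q=e_{n(l)}$. Otherwise it is *open*. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectation with the indicator of open and of decided contexts, respectively. Split $L=L_0+L_1$ in the same way.

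Let $\theta_0$ be the projection of $(\log\mathbb P(n))_n$ onto $\mathcal H$. For $l\in\mathcal C$, let $\theta_l\neq0$ be the projection of $(\log\mathbb P(l|n))_n$. On open contexts, Bayes' rule gives
$$q=\operatorname{softmax}(u^*),\qquad u^*=\sum_{l\in\mathcal C_0}c_l\theta_l.$$

## 4 Why a Sink is Needed

Before considering training, we show that small loss requires a sink, even with several heads.

**Theorem 1 (Necessity of a sink).** Let the output logits be the sum of $H\le T-1$ heads of the form in Eqn. 1, with arbitrary parameters. For $l\in\mathcal C$, let $a^{(i)}$ be the attention that head $i$ pays to $l$ in the context $[l,1]$. Then
$$\prod_{i=1}^Ha^{(i)}\le C\sqrt L,$$
where $C$ depends only on the data.

The proof is in Appendix B. Varying length matters here. If all contexts had length $T$ and there were no distinct tokens, uniform attention with $y_l=(T+1)\theta_l$ would be Bayes optimal.

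## 5 The Dynamics of Self-attention

Eqn. 5 shows why training moves toward the sink. Suppose that $\mathcal D=\emptyset$ and the decoder is optimal for the current $z$, so that all $g_l$ vanish. Taking $\phi=\theta$ gives
$$\dot z_0=\eta_Z\,\mathbb E\big[b_0\langle\operatorname{softmax}(u)-\operatorname{softmax}(u^*),u-u^*\rangle\big]>0.$$
Any remaining prediction error thus raises the logit of the start token. The next theorem concerns the actual joint flow, for all time.

**Theorem 2 (Global convergence).** Fix any initialization. Then $L(t)\to0$ in each of the following cases.

- **(a)** $\eta_Z/\eta_Y\le\varepsilon_0$, where $\varepsilon_0>0$ depends on the data and the initialization.
- **(b)** The learning rates are arbitrary, $\mathcal D=\emptyset$, and $\tau\sim\mathrm{Binomial}(T,\kappa)$. Here $\kappa\in(0,1)$ lies outside a finite set determined by the probabilities $\mathbb P(l|n)$.

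Case (a) is the fast-decoder assumption of [1], at a fixed positive ratio. Case (b) describes sequences of length $T$ from which tokens are dropped independently.

**Theorem 3 (Fates of tokens).** For any learning rates, along any trajectory with $L(t)\to0$:

- **(a)** In every open context, $b_0\to1$. Moreover, $y_0\to\theta_0$ and $|y_l|\to\infty$ for $l\in\mathcal C$.
- **(b)** In every decided context, $\sum_{l\in\mathcal D}b_l\to1$.

Both theorems are proved in Appendix C. Part (b) is the discriminative bias of [1], obtained in our setting for any number of common tokens. If every class has a distinct token, open contexts disappear in the infinite-length limit. This is why that limit does not show part (a).

**A sink in an active head.** In an open context, each occurrence of $l$ contributes $b_0v_l\to\theta_l$ to the logits. This is exactly its Bayesian evidence, even though its attention tends to zero.

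## 6 The Snapped State: Which Token Combination is Fixed

We now determine the attention that remains outside the sink. Write $\operatorname{Var}_q(x)=x^\top(\operatorname{diag}q-qq^\top)x$. For $\omega\in\mathbb R^{\mathcal C}$, define
$$Q(\omega)=\min_{\phi}\ \frac12\,\mathbb E_0\operatorname{Var}_q\Big(\sum_{l\in\mathcal C_0}c_l\phi_l-u^*\sum_{l\in\mathcal C}c_l\omega_l\Big).$$
This is a positive definite quadratic form (Lemma 3). It measures the error caused by a varying denominator, after the decoder has corrected what it can.

**Theorem 4 (Exact law of snapping).** Let $\omega$ be the unique minimizer on $(0,\infty)^{\mathcal C}$ of
$$\Phi(\omega)=Q(\omega)+\frac18\sum_{l\in\mathcal C}\frac{|\theta_l|^2}{\omega_l^2}.$$
For any learning rates, along any trajectory with $L(t)\to0$, and for every $l\in\mathcal C$,
$$(\eta_Yt)^{1/4}w_l\to\omega_l,\qquad (\eta_Yt)^{-1/4}y_l\to\frac{\theta_l}{\omega_l},\qquad (\eta_Yt)^{1/2}L\to Q(\omega).$$

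The proof is in Appendix D. In a nonempty open context, the share of token $l$ in the attention outside the sink converges to $c_l\omega_l/\sum_{l'\in\mathcal C}c_{l'}\omega_{l'}$. The token combination therefore has a true limit, in which every token present keeps a positive share. Neither the initialization nor the learning rates affect this limit.

## 7 Discussion and Limitations

**Role of the softmax.** Attention without a denominator represents $u^*$ with finite weights, so our mechanism does not apply to it. This agrees with the observation of Gu et al. [3] that unnormalized sigmoid attention does not form sinks.

**Scope.** Our dynamical results concern population gradient flow on $Y$ and $z$. They do not cover SGD, factorized weights, normalization layers, several queries or several heads. Assumption 1 excludes tokens shared by only some classes, as well as uninformative tokens other than the start token. We do not quantify $\varepsilon_0$ or the time at which the asymptotic law becomes accurate, and we report no experiments.

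## 8 Conclusion and Future Work

Under the conditions of Theorem 2, next token prediction produces attention to distinct tokens, a sink in their absence, and a unique limiting combination of common tokens. We have not proved global convergence for arbitrary learning rates with general lengths or with distinct tokens. Theorems 3 and 4 already apply to those cases whenever the loss tends to zero.

## A Proof of Section 3

**Conventions.** Rescale time so that $\eta_Y=1$ and $\eta_Z=\varepsilon$. The symbol $\nabla L$ denotes the gradient in $(Y,z)$. Put
$$\rho=1+\max_l|y_l|,\qquad R(t)=\max_{[0,t]}\rho,\qquad a_l=\frac{w_l}{1+w_l}.$$
Unless stated otherwise, constants may depend on the data, the initialization and $\varepsilon$.

We use two standard facts. If $q$ has positive entries, then $u\mapsto\mathrm{KL}(q\|\operatorname{softmax}u)$ is coercive on $\mathcal H$ and strongly convex on bounded sets. Also, on bounded subsets of $\mathcal H$,
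$$\langle\operatorname{softmax}u-\operatorname{softmax}u',u-u'\rangle\gtrsim|u-u'|^2.\tag{6}$$

**Proof of Lemma 1.** The gradient of the KL divergence in $u$ is $r$. Also $\partial u/\partial y_l=b_lI$ and $\partial u/\partial z_l=b_l(y_l-u)$, which gives Eqn. 3. The latter derivatives sum to zero, so $\sum_lz_l$ is constant. Substituting Eqn. 3 into Eqn. 2 gives Eqn. 4. Finally, Eqn. 3 for $l=0$ reads $\mathbb E[b_0\langle r,u\rangle]=\langle g_0,y_0\rangle-\partial_{z_0}L$, which gives Eqn. 5. ∎

**Lemma 2 (Growth bounds).** The flow exists for all time and $\int_0^\infty|\nabla L|^2<\infty$. For $t\ge2$, we have $\rho(t)\lesssim\sqrt t$ and $|z(t)|\lesssim\log t$. For each $C_0\ge0$ there is a $C$ such that
$$|y_l(t)|^3\le C\log^2t+11\int_0^t|y_l|\,|h_l|\,\mathbf 1\{|y_l|>C_0\}.\tag{7}$$

*Proof.* The identity $-\dot L=|\nabla_YL|^2+\varepsilon|\nabla_zL|^2$ bounds the integral of $|\nabla L|^2$. By Cauchy–Schwarz, the parameters move $O(\sqrt t)$ in time $t$. This also gives global existence.

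To bound $z$, shift it to have zero sum. Let $S_j$ be the sum of its $j$ largest entries, and set
$$d_j=S_j-j(M+1-j)\log t,\qquad 0\le j\le M+1.$$
Then $d_0=d_{M+1}=0$. Suppose that an index $1\le j\le M$ maximizes $d_j$. The inequality $2d_j\ge d_{j-1}+d_{j+1}$ says that the $j$-th and $(j+1)$-th largest logits differ by at least $2\log t$. Now
$$\dot z_l=-\varepsilon\sum_{l'}\mathbb E[b_lb_{l'}\langle r,y_l-y_{l'}\rangle],\qquad b_lb_{l'}\le Te^{-|z_l-z_{l'}|}.$$
In $\dot S_j$, the terms with both indices among the top $j$ cancel. Hence $\dot S_j\lesssim t^{1/2}t^{-2}$. This is integrable, so $\max_jd_j$ is bounded above. Thus $\max_lz_l\lesssim\log t$, and the zero sum gives the lower bound.

For Eqn. 7, we may assume $N:=|y_l(t)|>2\max(C_0,|y_l(0)|)$. Integrate Eqn. 4 from the last earlier time at which $|y_l|=N/2$. If $I$ denotes the integral in Eqn. 7, we get $\frac38N^2\le C\log t+2I/N$. Hence either $N^2\lesssim\log t$ or $N^3\le\frac{32}3I$. ∎

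## B Proof of Section 4

**Proof of Theorem 1.** We may assume $L\le1$. Then $|u-u^*|\le C\sqrt L$ on every open context, with $C$ depending only on the data. On $[l,j]$, head $i$ outputs
$$\frac{(1-a^{(i)})y_0^{(i)}+ja^{(i)}y_l^{(i)}}{1+(j-1)a^{(i)}}.$$
Let $P(j)$ be the product of these denominators. Then $P(j)u[l,j]$ is a polynomial in $j$ of degree at most $H$. The polynomial $P(j)(\theta_0+j\theta_l)$ has degree $H+1$ and leading coefficient $\theta_l\prod_ia^{(i)}$.

The $(H+1)$-th finite difference of $P\cdot(u^*-u)$ on $j=0,\dots,H+1$ therefore equals $(H+1)!\,\theta_l\prod_ia^{(i)}$. Since $|P(j)|\le(H+1)^H$ at these points, this difference is $O(\sqrt L)$. ∎

For one head, write $u^{(j)}=u[l,j]$. Since $(1+jw_l)u^{(j)}=y_0+jv_l$ is affine in $j$,
$$2w_l(u^{(2)}-u^{(1)})=-(u^{(0)}-2u^{(1)}+u^{(2)}),\qquad v_l=(1+w_l)u^{(1)}-u^{(0)},\qquad y_0=u^{(0)}.\tag{8}$$
In particular, if $u^{(j)}\to\phi_0+j\phi$ for $j=0,1,2$ and $\phi\ne0$, then $w_l\to0$ and $v_l\to\phi$.

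**Lemma 3 (Geometry near the sink).** Regard $L_0$ as a function of $x=((v_l)_{l\in\mathcal C_0},(w_l)_{l\in\mathcal C})$, and let $x^*=(\theta,0)$. The form $Q$ is positive definite. When $L_0$ is small enough, the following hold with constants depending only on the data:
$$L_0\asymp|x-x^*|^2,\qquad|\nabla_xL_0|\lesssim\sqrt{L_0},\qquad L_0\le\langle\nabla_xL_0,x-x^*\rangle,\tag{9}$$
$$\nabla_wL_0=\nabla Q(w)+O(|\nabla_vL_0|+L_0),\qquad L_0=Q(w)+O(|\nabla_vL_0|^2+L_0^{3/2}).\tag{10}$$

*Proof.* By Eqn. 8, $L_0\to0$ implies $x\to x^*$. The function $L_0$ extends analytically to a neighborhood of $x^*$. Its Taylor series there begins with $\frac12\mathbb E_0\operatorname{Var}_q(\delta u)$, where
$$\delta u=\sum_{l\in\mathcal C_0}c_l(v_l-\theta_l)-u^*\sum_{l\in\mathcal C}c_lw_l.$$
On $[l,j]$, the coefficient of $j^2$ in $\delta u$ is $-w_l\theta_l$. So if $\delta u$ vanishes on all open contexts, then $w=0$, and consequently $v=\theta$. The quadratic term is thus positive definite, which gives Eqn. 9.

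Completing the square writes this term as $Q(w)+\frac12d^\top\Gamma d$. Here $d=v-\theta-Jw$ for a fixed matrix $J$, and both $Q$ and $\Gamma$ are positive definite. Therefore
$$\nabla_vL_0=\Gamma d+O(L_0),\qquad\nabla_wL_0=\nabla Q(w)-J^\top\Gamma d+O(L_0).$$
Eqn. 10 follows. ∎

## C Proof of Section 5

In a decided context of class $n$, define the margins $m_k=u_n-u_k$. Sums and minima over $k$ range over $k\ne n$. For $l\in\mathcal D$ and $n=n(l)$, put
$$p_l=y_{ln},\qquad\Delta_{lk}=y_{ln}-y_{lk},\qquad\Delta_l=\min_k\Delta_{lk}.$$
Token $l$ occurs only in class $n$, so at all times
$$\dot p_l=\mathbb E\Big[b_l\sum_k\alpha_k\Big],\qquad\dot p_l\le\dot\Delta_{lk}\le2\dot p_l,\qquad|\dot y_l|\le2\dot p_l.\tag{11}$$

### C.1 The regime of small loss

**Lemma 4.** There is a $\delta_0>0$, depending only on the data, with the following property. If $L(t_0)<\delta_0$ for some $t_0$, then for large $t$:

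- $L\lesssim t^{-1/2}$ and $L_1\lesssim|\nabla L|$;
- $w_l\asymp t^{-1/4}$ for $l\in\mathcal C$;
- $|y_l|\lesssim\log t$, $\Delta_l\gtrsim\log t$ and $a_l\gtrsim1$ for $l\in\mathcal D$.

*Proof.* **Step 1: a gradient inequality.** In this step, constants depend only on the data. When $L$ is small, every margin satisfies $m_k\ge\log(1/L)-C\ge1$. On decided contexts we then have
$$\alpha_k\asymp e^{-m_k},\qquad|r|\lesssim L,\qquad0\le-\langle r,u\rangle=\sum_k\alpha_km_k\lesssim L^{3/4}.$$
Hence
$$g_l=\nabla_{v_l}L_0+O(L)\quad(l\in\mathcal C_0),\qquad h_l=w_l\big(\partial_{w_l}L_0+O(L^{3/4})\big)\quad(l\in\mathcal C).\tag{12}$$

For $l\in\mathcal C$, Lemma 3 gives $|v_l|\asymp1$, so $w_l\asymp1/|y_l|$. By Eqn. 3, $|g_l|+|h_l|\lesssim\rho|\nabla L|$ for all $l\in\mathcal C_0$. Eqns. 9 and 12 now give
$$L_0\lesssim\rho|\nabla L|+L^{5/4}.$$

For $l\in\mathcal D$, the margins on $[l,1]$ are $a_l\Delta_{lk}+O(1)$, because $y_0$ is bounded. Thus, for small $L$,
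$$a_l\Delta_l\ge\log(1/L)-C\ge1,\tag{13}$$
and in particular $a_l\gtrsim1/\rho$. In any context containing $l$, the total attention on distinct tokens is $\gtrsim a_l$, since the weights of common tokens are bounded. If $\mathcal D\ne\emptyset$, it follows that
$$|\nabla L|\gtrsim\sum_{l\in\mathcal D}\dot p_l\gtrsim L_1\min_{l\in\mathcal D}a_l.\tag{14}$$
Adding the bounds on $L_0$ and $L_1$, we can choose $\delta_0$ so that $L\lesssim\rho|\nabla L|$ whenever $L<\delta_0$.

**Step 2: growth of the decoder.** Step 1 gives $\frac d{dt}(1/L)\gtrsim\rho^{-2}$ for $t\ge t_0$. So $L(t)\lesssim R(t)^2/t$ for large $t$.

For $l\in\mathcal D$, split $h_l=\mathbb E[b_l\sum_k\alpha_km_k]$ according to whether $m_k\le2\log t$. This gives $h_l\le2\dot p_l\log t+O(t^{-3/2})$. Integrating Eqn. 4 and using Lemma 2, we obtain $|y_l|^2\lesssim(1+|y_l|)\log t$. Hence $|y_l|\lesssim\log t$.

For $l\in\mathcal C$, Eqns. 9 and 12 give $|y_l||h_l|\lesssim\sqrt L$. By Eqn. 7,
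$$R(t)^3\lesssim\log^3t+\int_0^t\sqrt L\lesssim\log^3t+R(t)\sqrt t.$$
Thus $R\lesssim t^{1/4}$ and $L\lesssim t^{-1/2}$. For $l\in\mathcal C$ we have $1/R\lesssim w_l\lesssim\sqrt L$, so $w_l\asymp t^{-1/4}$. The remaining claims follow from Eqns. 13 and 14. ∎

### C.2 Proof of Theorem 3

Part (a) follows from Lemmas 3 and 4. For part (b), it suffices to prove $w_l\to\infty$ for each $l\in\mathcal D$. Fix $t_0$ after which the estimates of Lemma 4 hold. By Eqn. 3,
$$\dot z_l=\varepsilon\,\mathbb E\Big[b_l\sum_k\alpha_k(\Delta_{lk}-m_k)\Big].\tag{15}$$
Since $\alpha_k\le e^{-m_k}$, each summand is at least $-e^{-\Delta_l}$.

**Step 1: $\Delta_l\le(1+o(1))\log t$.** The context $[l,1]$ alone shows that $\dot p_l\gtrsim e^{-\Delta_l}$. Hence $\int_{t_0}^te^{-\Delta_l}\lesssim\log t$. Together with Eqn. 15 and $|z_l|\lesssim\log t$, this gives
$$\int_{t_0}^t\mathbb E\Big[b_l\sum_k\alpha_k(\Delta_{lk}-m_k)_+\Big]\lesssim\log t.\tag{16}$$

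Fix $\delta\in(0,1)$ and a large $t$. Since $\Delta_l$ increases, the times in $[t_0,t]$ at which it is at least the fixed level $(1+\delta)\log t$ form a final interval, possibly empty. Integrate the formula for $\dot p_l$ over this interval. Terms with $m_k\ge\log t$ contribute at most $K$. All other terms have $\Delta_{lk}-m_k\ge\delta\log t$, so they contribute $O(1/\delta)$ by Eqn. 16. Eqn. 11 then gives $\Delta_l(t)\le(1+\delta)\log t+O(1/\delta)$.

**Step 2: the start logit rises slowly.** By Eqn. 3,
$$\sum_{l'\in\mathcal C_0}\dot z_{l'}=-\varepsilon\,\mathbb E_1\Big[b_0\sum_k\alpha_k\sum_{l'\in\mathcal C_0}c_{l'}\big(w_{l'}m_k-v_{l'n}+v_{l'k}\big)\Big].$$
This is eventually nonpositive, because $m_k\to\infty$, $c_0w_0=1$, and the vectors $v_{l'}$ in the sum are bounded. For $l'\in\mathcal C$ we have $z_{l'}=z_0-\frac14\log t+O(1)$. So there is a $C_1$ such that, for all large $t_1\le t_2$,
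$$z_0(t_2)-z_0(t_1)\le\tfrac14\log(t_2/t_1)+C_1.$$

**Step 3: the distinct logit rises faster.** Fix $W>0$ and put $\gamma=1/(1+W)$. Suppose $w_l\le W$. In the context $[l,1]$, an index $k$ attaining $\Delta_l$ has $m_k\le(1-\gamma)\Delta_l+C$. Its contribution to Eqn. 15 is at least a positive constant times
$$e^{-(1-\gamma)\Delta_l}(\gamma\Delta_l-C).$$
For large $t$ this dominates the negative terms, and Step 1 gives $\dot z_l\ge1/t$.

On any sufficiently late interval $[t_1,t_2]$ on which $w_l\le W$, we conclude that
$$\log w_l(t_2)-\log w_l(t_1)\ge\tfrac34\log(t_2/t_1)-C_1.$$
So $w_l\ge W$ at arbitrarily late times, and eventually $w_l\ge We^{-C_1}$. Since $C_1$ does not depend on $W$, we get $w_l\to\infty$. ∎

### C.3 The open contexts

In this subsection we keep only the tokens in $\mathcal C_0$ and the open contexts. We write $L$ and $\mathbb E$ for $L_0$ and $\mathbb E_0$. Lemma 1 holds for this system. In case (b) of Theorem 2, it is the whole system.

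**Bounds on a sublevel set.** Fix a sublevel set of $L$. All logits $u$ are bounded on it, so Eqn. 8 gives
$$|y_0|\lesssim1,\qquad|v_l|\lesssim1+w_l,\qquad b_l|y_l|\lesssim1.\tag{17}$$
Since $\partial_{z_{l'}}b_l=b_l(\mathbf 1\{l=l'\}-b_{l'})$, the first two derivatives of $u$ in $(Y,z)$ are bounded there. So is the Hessian of $L$. The coordinates
$$\chi=\big(y_0,(a_l,a_ly_l)_{l\in\mathcal C}\big)$$
are also bounded, and have a bounded Jacobian.

We will use the following observation. Suppose that $f\ge0$ and $\nabla^2f\preceq CI$ along a gradient flow of $f$, with $C\geq0$. Then $\frac d{dt}|\nabla f|^2\ge-2C|\nabla f|^2$, and hence
$$|\nabla f(t)|^2\le e^{2C}\int_t^{t+1}|\nabla f|^2\longrightarrow0.\tag{18}$$

**Ignoring tokens.** Call $B\subseteq\mathcal C$ *admissible* if the average of $q$ given the counts outside $B$ equals $\operatorname{softmax}(u^B)$, where
$$u^B=\sum_lc_l\theta^B_l,\qquad\theta_l^B\in\mathcal H,\qquad\theta_l^B=0\ \ (l\in B),\qquad\theta_l^B\ne0\ \ (l\in\mathcal C\setminus B).$$
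The empty set is admissible, with $\theta^\emptyset=\theta$.

Let $B$ be admissible, and let $I$ be an indicator depending only on the counts outside $B$. If $(v_l,w_l)\to0$ for all $l\in B$, within the sublevel set, then for some constant $\beta>0$,
$$\mathbb E[Ib_0\langle r,u-u^B\rangle]\ge\beta\,\mathbb E[Ib_0|u-u^B|^2]-o(1)\,\mathbb E[Ib_0].\tag{19}$$
Indeed, deleting the tokens of $B$ from a context changes $u$ by $o(1)$ and $b_0$ by a factor $1+o(1)$. After this replacement, everything in the integrand except $q$ depends only on the counts outside $B$. We may therefore replace $q$ by $\operatorname{softmax}(u^B)$ and apply Eqn. 6.

For admissible $B$ and $S\subseteq\mathcal C\setminus B$, let $\mathcal A(B,S)$ be the affine subspace of $\chi$-space defined by
$$y_0=\theta_0^B,\qquad a_l=1\ \ (l\in S),\qquad(a_l,a_ly_l)=(0,\theta_l^B)\ \ (l\in\mathcal C\setminus S).$$
It describes states in which the tokens of $B$ are ignored and the tokens of $S$ dominate the start token. These finitely many subspaces are at positive distance from one another. Let $\mathcal G$ be their union.

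**Lemma 5 (Nearly stationary states).** Let $B$ be admissible. Consider a sequence in the sublevel set with $\partial_{z_0}L\to0$, with $(v_l,w_l)\to0$ for $l\in B$, and with $g_l\to0$ for $l\in\mathcal C_0\setminus B$. Then $\operatorname{dist}(\chi,\mathcal G)\to0$.

*Proof.* It suffices to treat a subsequence on which $\chi$ converges. Let $S=\{l:a_l\to1\}$. Apply Eqn. 5 with $\phi=\theta^B$, and Eqn. 19 with $I=1$. This gives $b_0|u-u^B|^2\to0$ in every context.

The context containing only the start token gives $y_0\to\theta_0^B$. For $l\in\mathcal C\setminus(B\cup S)$, the weight $b_0$ is bounded below on $[l,j]$. So $u[l,j]\to\theta_0^B+j\theta_l^B$, and Eqn. 8 gives $(v_l,w_l)\to(\theta_l^B,0)$. The limit lies in $\mathcal A(B,S)$. ∎

**Lemma 6 (No common token becomes the sink).** Consider a trajectory in the sublevel set with $\dot z=-\varepsilon\nabla_zL$, $\nabla_YL\to0$ and $\operatorname{dist}(\chi,\mathcal G)\to0$. Then, for some admissible $B$, we have $v\to\theta^B$ and $w_l\to0$ for all $l\in\mathcal C$.

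*Proof.* By continuity, $\chi$ approaches a single subspace $\mathcal A(B,S)$. Suppose that $S\ne\emptyset$. Put $W=\min_{l\in S}w_l$, so that $W\to\infty$. Let $I$ indicate that a token of $S$ is present. Then $Ib_0\le1/W$. Since $\sum_lb_l(y_l-u)=0$,
$$\sum_{l\in S}\partial_{z_l}L=\mathbb E\Big[Ib_0\Big\langle r,\sum_{l\in\mathcal C_0\setminus S}c_l(w_lu-v_l)\Big\rangle\Big]=\mathbb E\Big[Ib_0\Big\langle r,u-\sum_{l\in\mathcal C_0\setminus S}c_l\theta_l^B\Big\rangle\Big]+o(1/W).$$
For $l\in S$, we have $\mathbb E[Ib_0c_lr]=g_l=\nabla_{y_l}L/w_l=o(1/W)$. We can therefore include these tokens in the last sum. Eqn. 19 gives
$$\sum_{l\in S}\partial_{z_l}L\ge\beta\,\mathbb E[Ib_0|u-u^B|^2]-o(1/W).$$

Choose $l\in S$ with $w_l=W$. On $[l,1]$ and $[l,2]$ we have $b_0\ge1/(1+2W)$. By Eqn. 8, the two values of $u$ differ by $o(1)$. The two values of $u^B$ differ by $\theta_l^B\ne0$. So the right side above is $\gtrsim1/W$, and $\sum_{l\in S}z_l$ eventually decreases.

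By conservation, the sum of the other logits is bounded below. Eventually $z_0$ is the largest of them, so $z_0$ is bounded below too. Hence $\sum_{l\in S}(z_l-z_0)$ is bounded above, which contradicts $W\to\infty$. ∎

### C.4 Proof of Theorem 2(a)

**Step 1: the reduced flow.** Write $Y_0=(y_l)_{l\in\mathcal C_0}$. For fixed $z$, the linear map from $Y_0$ to the logits of open contexts is injective, by Eqn. 8. So $L_0(\cdot,z)$ is coercive and has a positive definite Hessian. Its minimizer $Y_0^*(z)$ is smooth in $z$.

Let $F(z)=L_0(Y_0^*(z),z)$. Let $\bar z(s)$ be the gradient flow of $F$ from $z(0)$, which exists for all time since $F\ge0$. We have $F(z')\le L_0(Y_0^*(z),z')$, with equality at $z'=z$. Hence $\nabla F=\nabla_zL_0$ and $\nabla^2F\preceq\nabla_z^2L_0$ at the minimizer. By Eqn. 18, $\nabla F(\bar z(s))\to0$.

Along this flow all $g_l$ of the open system vanish. Lemmas 5 and 6 apply, and their proofs involve only $B=\emptyset$. Thus $F(\bar z(s))\to0$. Fix $s_0>0$ with $F(\bar z(s_0))<\delta_0/2$, where $\delta_0$ is from Lemma 4.

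**Step 2: the joint flow follows it.** Constants in this step do not depend on $\varepsilon\le1/2$. Put $\Lambda=\log(1/\varepsilon)$. Run the full flow up to time $2s_0/\varepsilon$, stopping earlier if $|z(t)-\bar z(\varepsilon t)|=1$.

During this time $z$ stays in a fixed compact set. By Eqn. 17, so does $Y_0$. Every token present in a context has attention at least some $\beta>0$.

By Eqn. 11, the margins in a context containing $l\in\mathcal D$ are at least $\beta p_l-C$. Thus $\dot p_l\lesssim e^{-\beta p_l}$, and $|y_l|\lesssim\Lambda$. Put $e(t)=\mathbb E_1[1-\alpha_n]$. Since $e\lesssim\sum_{l\in\mathcal D}\dot p_l$, we have
$$\int e\lesssim\Lambda,\qquad|\nabla_{Y_0}L_1|\lesssim e,\qquad|\nabla_zL_1|\lesssim\Lambda e.$$

Let $V=|Y_0-Y_0^*(z)|$. Strong convexity on compact sets gives, almost everywhere and for some $\lambda>0$,
$$\dot V\le-\lambda V+Ce+C\varepsilon(1+\Lambda e).$$
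Hence $\int V\lesssim\Lambda$. Also $|\nabla_zL-\nabla F(z)|\lesssim V+\Lambda e$. Grönwall's inequality now gives $|z(t)-\bar z(\varepsilon t)|\lesssim\varepsilon\Lambda^2$. For small $\varepsilon$, the flow is therefore not stopped early.

At some time in $[s_0/\varepsilon,2s_0/\varepsilon]$ we have $V+e\lesssim\varepsilon\Lambda$. If $\varepsilon$ is small enough, then $L<\delta_0$ at that time. Lemma 4 completes the proof. ∎

### C.5 Proof of Theorem 2(b)

Here $L=L_0$, and we work in the sublevel set $\{L\le L(0)\}$.

**Step 1: every set is admissible.** For $B\subseteq\mathcal C$, let $A=\mathcal C\setminus B$. For $l\in\mathcal C$, define
$$\gamma^{l,A}_n=\frac{\kappa\,\mathbb P(l|n)}{1-\kappa\,\mathbb P(A|n)}.$$
Choose $n,n'$ with $\mathbb P(l|n)\ne\mathbb P(l|n')$. After cancelling $\kappa$ and clearing denominators, $\gamma_n^{l,A}=\gamma_{n'}^{l,A}$ is a linear equation in $\kappa$ that fails at $\kappa=0$. So, outside a finite set of $\kappa$, none of the vectors $\gamma^{l,A}$ is constant. This is the exceptional set in the theorem.

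The likelihood of the counts in $A$ under class $n$ is proportional to
$$(1-\kappa\,\mathbb P(A|n))^T\prod_{l\in A}(\gamma_n^{l,A})^{c_l}.$$
Hence $B$ is admissible. Write $q^B=\operatorname{softmax}(u^B)$.

For $l\in B$, put $g_l^B=\mathbb E[c_l(q^B-q)]$. Given the class $n$ and the counts in $A$, the mean of $c_l$ is $N\gamma_n^{l,A}$, where $N=T-\sum_{l'\in A}c_{l'}$. Therefore
$$\langle\gamma^{l,A},g_l^B\rangle=-\mathbb E\big[N\operatorname{Var}_{q^B}(\gamma^{l,A})\big]<0,\qquad\text{so }g_l^B\ne0.\tag{20}$$

**Step 2: the gradient away from $\mathcal G$.** For each $\delta>0$ there is a $\beta_\delta>0$ such that
$$\operatorname{dist}(\chi,\mathcal G)\ge\delta\quad\Longrightarrow\quad\rho|\nabla L|\ge\beta_\delta.\tag{21}$$
Otherwise, take a sequence at distance at least $\delta$ with $\rho|\nabla L|\to0$. Then $g_0\to0$, $\partial_{z_0}L\to0$, and
$$(w_l+|v_l|)|g_l|=(1+|y_l|)|\nabla_{y_l}L|\to0.$$
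On a subsequence, each $l\in\mathcal C$ satisfies $g_l\to0$ or $(v_l,w_l)\to0$. This contradicts Lemma 5.

Since $\int|\nabla L|^2<\infty$, the time in $[0,t]$ spent at distance at least $\delta$ from $\mathcal G$ is at most $C_\delta R(t)^2$.

**Step 3: a rate for the loss.** Let $L_\infty=\lim L(t)$. We claim that for large $t$,
$$L(t)-L_\infty\lesssim R(t)^2/t.\tag{22}$$
We use two facts about globally subanalytic sets [18, 19], meaning sets definable from polynomials and analytic functions restricted to compact boxes.

- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has a convergent Puiseux expansion near $0^+$, with finitely many negative powers. In particular, it either vanishes near $0^+$, or $sf'(s)/f(s)$ converges to its leading exponent.

Choose $U$ bounding all logits along the flow. Let $\Sigma$ be the semialgebraic set of $(Y,w)$ with $w>0$ and $|u|\le U$ in every context. On $\Sigma$, both $L$ and $\rho|\nabla L|$ are definable. Suppose that for every small $s>0$ some point of $\Sigma$ satisfies
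$$0<L-L_\infty<s,\qquad\rho|\nabla L|<s(L-L_\infty).$$
Select such points $(Y(s),w(s))$ definably. Put $z_l(s)=\log w_l(s)$ and $f(s)=L-L_\infty$. The Puiseux expansions give $|sY'|\lesssim\rho$ and $|sz'|\lesssim1$. Since $0<f(s)<s$, they also give $sf'\ge f/2$ for small $s$. By the chain rule,
$$f/2\le sf'\lesssim\rho|\nabla L|<sf,$$
which is impossible as $s\to0$.

Thus $L-L_\infty\lesssim\rho|\nabla L|$ at late times. As long as $L>L_\infty$, the derivative of $(L-L_\infty)^{-1}$ is therefore $\gtrsim\rho^{-2}$. This proves Eqn. 22.

**Step 4: $R(t)^3=o(t)$.** By Eqn. 17, we can choose $C_0$ so that $|y_l|>C_0$ forces $l\in\mathcal C$ and $w_l<1$. Consider the integrand in Eqn. 7,
$$|v_l|\,\big|\mathbb E[c_lb_0\langle r,u\rangle]\big|\,\mathbf 1\{|y_l|>C_0\}.$$
It is bounded by Eqn. 17. It also tends to zero as $\chi$ approaches any $\mathcal A(B,S)$:

- If $l\in S$, the indicator vanishes.
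- If $l\in B$, then $v_l\to0$.
- Otherwise, the expectation tends to $\mathbb E[c_l\mathbf 1\{\text{no token of }S\}\langle q^B-q,u^B\rangle]$. This is zero, by conditioning on the counts outside $B$.

Given $\delta'>0$, choose $\delta$ so that the integrand is at most $\delta'$ within distance $\delta$ of $\mathcal G$. Eqn. 7 and Step 2 give
$$R(t)^3\le C\log^2t+C\delta't+C_\delta R(t)^2,$$
with $C$ independent of $\delta'$. Hence $\limsup R^3/t\le C\delta'$, and $\delta'$ is arbitrary.

**Step 5: convergence to $\mathcal G$.** Fix $\delta>0$. By Steps 2 and 4, for large $t$ the interval $[t/2,t]$ contains a time with $\operatorname{dist}(\chi,\mathcal G)<\delta$.

Recall that $|\dot\chi|\lesssim|\nabla L|$. By Eqns. 21 and 22, the length travelled by $\chi$ in this interval while at distance at least $\delta$ is at most
$$C_\delta R(t)\int_{t/2}^t|\nabla L|^2\le C'_\delta R(t)\big(L(t/2)-L_\infty\big)\le C''_\delta\frac{R(t)^3}{t}\longrightarrow0.$$
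So $\limsup\operatorname{dist}(\chi,\mathcal G)\le\delta$ for every $\delta$, and the distance tends to zero.

Eqn. 18, applied in the variables $(Y,z/\sqrt\varepsilon)$, gives $\nabla L\to0$. By Lemma 6, there is a set $B$ with $v\to\theta^B$ and $w_l\to0$ for all $l\in\mathcal C$.

**Step 6: no token stays ignored.** Suppose $l\in B$. Then $g_l\to g_l^B$, which is nonzero by Eqn. 20. Put $\sigma_l(t)=\int_0^tw_l$. From $\dot y_l=-w_lg_l$ we get $|y_l|\ge\beta\sigma_l-C$ for some $\beta>0$. Since $|h_l|\lesssim w_l$, Eqn. 4 gives
$$z_l/\varepsilon\ge\tfrac12(\beta\sigma_l-C)_+^2-C\sigma_l-C.$$
So $z_l$ is bounded below for every $l\in B$.

For $l'\in A=\mathcal C\setminus B$, we have $w_{l'}=|v_{l'}|/|y_{l'}|\gtrsim t^{-1/2}$. That is, $z_{l'}\ge z_0-\frac12\log t-C$. Conservation of the sum of the logits gives
$$(|A|+1)z_0\le\tfrac{|A|}2\log t+C.$$
Hence $z_0\le\frac12\log t+C$, and $w_l\gtrsim t^{-1/2}$ for $l\in B$ as well. It follows that $|\nabla_{y_l}L|^2=w_l^2|g_l|^2\gtrsim1/t$. This contradicts $\int|\nabla L|^2<\infty$.

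Therefore $B=\emptyset$, and $L\to0$. ∎

## D Proof of Section 6

**Proof of Theorem 4.** The function $\Phi$ is strictly convex. It tends to infinity at infinity and at the boundary of the positive orthant. So its minimizer $\omega$ exists and is its only critical point.

Let $g=(g_l)_{l\in\mathcal C_0}$. Lemma 4 and Eqn. 3 give
$$\int_t^{2t}|\nabla L|^2\lesssim t^{-1/2},\qquad|g|\lesssim t^{1/4}|\nabla L|,\qquad\int_t^{2t}|g|^2\lesssim1.\tag{23}$$
For $l\in\mathcal C$, Eqns. 10 and 12 give
$$h_l=w_l\big(\partial_lQ(w)+O(|g|+t^{-3/8})\big).\tag{24}$$

**Step 1: a gradient flow in logarithmic time.** For $l\in\mathcal C$ and large $t$, define
$$\zeta_l=t^{-1/4}\sqrt{|y_l|^2-2z_l/\varepsilon},\qquad\hat\omega_l(\zeta)=\frac{|\theta_l|}{\zeta_l}.$$
We have $|y_l|=|v_l|/w_l\asymp t^{1/4}$, $v_l=\theta_l+O(t^{-1/4})$ and $z_l=O(\log t)$. So $\zeta$ stays in a compact subset of the open orthant, and
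$$\hat\omega_l=t^{1/4}w_l+O(t^{-1/4}).$$
Let $s=\log t$. By Eqns. 4 and 24,
$$\frac{d\zeta_l}{ds}=-\frac{\zeta_l}4+\frac{t^{1/2}h_l}{\zeta_l}=-\frac{\zeta_l}4+\frac{\hat\omega_l\,\partial_lQ(\hat\omega)}{\zeta_l}+O(t^{1/4}|g|+t^{-1/8}).$$
Set $\Psi(\zeta)=\Phi(\hat\omega(\zeta))=Q(\hat\omega(\zeta))+|\zeta|^2/8$. The last equation reads
$$\frac{d\zeta}{ds}=-\nabla\Psi(\zeta)+E(s),$$
and Eqn. 23 shows that $\int^\infty|E|^2\,ds<\infty$.

**Step 2: convergence.** We have $d\Psi/ds\le-\frac12|\nabla\Psi|^2+\frac12|E|^2$. Thus $\Psi(\zeta(s))$ converges and $\int^\infty|\nabla\Psi|^2\,ds<\infty$. By compactness, a subsequence of $\zeta(s)$ converges to a critical point of $\Psi$. The only critical point is the unique minimizer. Hence $\Psi\to\min\Psi$, and $\zeta$ converges to that minimizer.

This proves $t^{1/4}w_l\to\omega_l$. Since $y_l=v_l/w_l$, it also proves $t^{-1/4}y_l\to\theta_l/\omega_l$.

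**Step 3: the loss.** Fix $\delta\in(0,1)$. By Eqn. 23, every late interval $[t,(1+\delta)t]$ contains a time $t'$ with $|\nabla L|^2\le C_\delta t^{-3/2}$. At that time $|g|^2=O(t^{-1})$, and $L_1=O(t^{-3/4})$ by Lemma 4. Eqns. 10 and 12 then give
$$L(t')=Q(w(t'))+O(t^{-3/4})=\frac{Q(\omega)+o(1)}{\sqrt{t'}}.$$
Since $L$ is nonincreasing and $\delta$ is arbitrary, $\sqrt t\,L(t)\to Q(\omega)$. Replacing $t$ by $\eta_Yt$ restores the original time scale. ∎
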